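# Acceleration via Negative Resistance

Claude

*Autonomous unpublished manuscript*

## Abstract

In the methodology of Boyd, Parshakova, Ryu, and Suh, an optimization algorithm is obtained by discretizing an RLC circuit attached to $\nabla f$. Their circuit for Nesterov acceleration contains a negative resistor. We ask whether this component is necessary, and we determine how large it must be. Consider all stable circuits with negative resistance at most $r$, of any size and topology, and all explicit Runge–Kutta discretizations that use $s$ gradient evaluations per step. On $M$-smooth quadratics with condition number $\kappa$, the best convergence factor per step is
$$\exp\Big(-\Theta\Big(\frac{s}{\kappa}\min\big\{\sqrt{s^2+rM},\sqrt\kappa\big\}\Big)\Big).$$
With a bounded number of stages, no network of positive resistors, inductors, and capacitors gains more than a constant factor over gradient descent. The Nesterov circuit uses the least negative resistance possible, up to a constant. If the discretization must dissipate energy, negative resistance gains at most a constant factor.

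## 1 Introduction

Momentum is usually explained through inertia, and the electrical counterpart of inertia is inductance. It is therefore natural to expect that a well-designed network of inductors and capacitors yields an accelerated method. The framework of Boyd, Parshakova, Ryu, and Suh [1] makes this expectation precise. One connects an RLC circuit to $\nabla f$, viewed as a nonlinear resistor, and discretizes the dynamics with a Runge–Kutta method. However, the circuit that [1] gives for Nesterov acceleration also contains a *negative* resistor, which supplies energy.

In this work, we ask how much negative resistance acceleration requires. We answer the question up to absolute constants, over all circuits and all numbers of Runge–Kutta stages. In particular, inductors alone do not accelerate, however many are used.

**Optimization problem formulation.** As in [1], we consider
$$\text{minimize } f(x)\quad\text{subject to } x\in\mathcal R(E^\intercal),$$
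where $x\in\mathbf R^m$ and $E$ is the selection matrix of a partition of $\{1,\dots,m\}$ into nets $N_1,\dots,N_n$. The constraint says that $x$ is constant on each net. This covers unconstrained problems ($E=I$) and consensus problems.

**Example.** The Nesterov circuit of [1, §3.1] is the series connection of a capacitor $C$, a parallel pair $R\parallel L$, and a resistor $-R$. It obeys
$$\ddot x+\frac RL\dot x+\Big(\frac1C-\frac{R^2}{L}\Big)\frac{d}{dt}\nabla f(x)+\frac{R}{LC}\nabla f(x)=0.\tag{1}$$
Let $f$ be $\mu$-strongly convex and $M$-smooth. If $R\le 1/M$, the negative resistor can be absorbed into $f$ through the pre-Moreau envelope. The parameters in [1] that produce the Nesterov ODE have the much larger value $R=1/(4\mu)$. We show that the order $1/\mu$ is forced.

### 1.1 Preliminaries and notation

We write $\mathcal F_{\mu,M}$ for the $\mu$-strongly convex, $M$-smooth functions, and we assume $\kappa=M/\mu\ge4$. Norms are Euclidean or spectral. We write $T_s$ for the Chebyshev polynomial of degree $s$. The best convergence factor of gradient descent is $(\kappa-1)/(\kappa+1)\approx1-2/\kappa$. A method is *accelerated* if its factor per gradient evaluation is $1-\Omega(1/\sqrt\kappa)$.

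Prior work is reviewed in §A of the appendix.

### 1.2 Contributions

Our main result, Theorem 2.1, gives the trade-off between negative resistance, number of stages, and convergence rate. Its impossibility half assumes no convergence certificate for the discrete algorithm, and nothing about its behavior beyond quadratics. The obstruction comes from the signs of the components. Corollary 2.2 extends the bound to circuits that lead to proximal steps.

Two further results complete the picture. Euler discretizations of passive circuits can beat gradient descent asymptotically by a factor $7/6$, but not by more than $\pi$ (Theorem 3.1). The dissipativity condition used for automatic discretization in [1] cancels the benefit of negative resistance (Theorem 4.1).

## 2 A speed limit for circuits

### 2.1 Interconnects

We use the admissible dynamic interconnects of [1], and we allow resistances of either sign. Let $x\in\mathbf R^m$ be the terminal potentials and $y\in\mathbf R^m$ the currents leaving the terminals. Let $\xi$ collect the independent capacitor voltages and inductor currents, scaled so that the energy relative to an equilibrium $\xi^\star$ is $\mathcal E=\frac12\|\xi-\xi^\star\|^2$.

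We consider interconnects whose terminal currents can be prescribed freely. Their state equations have the form [2]
$$\dot\xi=J\xi+By,\qquad x=S\xi-R_\infty y,\qquad y=\nabla f(x).\tag{2}$$
Here $R_\infty$ is the resistance matrix seen from the terminals when capacitors are shorted and inductors are opened.

We call the circuit *explicit* if $R_\infty=0$. Evaluating $\dot\xi$ then costs one gradient. The gradient flow, primal decomposition, and Nesterov circuits of [1] are explicit. If $R_\infty=RI$ with $R>0$, an evaluation costs one call of $\mathbf{prox}_{Rf}$.

We use three properties of (2).

**(C1) Admissibility.** Every $x\in\mathcal R(E^\intercal)$ is an equilibrium potential with $y=0$. In particular, some $v$ satisfies $Jv=0$ and $Sv\ne0$.

**(C2) Reciprocity.** As for every RLC network, the impedance $Z(z)=R_\infty-S(zI-J)^{-1}B$ is a symmetric matrix.

**(C3) Power balance.** The circuit has *negative resistance at most* $r\ge0$ if
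$$\langle\xi,J\xi+By\rangle\le-\langle x,y\rangle+r\|y\|^2\qquad\text{for all }\xi,y.$$

By Tellegen's theorem, (C3) says that the resistors together supply power at most $r\|y\|^2$. It holds if the only negative components are resistors $-r$ in series with the terminals. A circuit with nonnegative resistances has $r=0$, and we call it *passive*.

The circuit is *stable* if $x(t)$ stays bounded for every quadratic $f\in\mathcal F_{\mu,M}$ and every initial state. For explicit circuits with $r\le1/M$ this is automatic. Indeed, $\langle x-x^\star,y-y^\star\rangle\ge\|y-y^\star\|^2/M$, so (C3) gives $\dot{\mathcal E}\le0$.

### 2.2 Discretization

Apply an explicit $s$-stage Runge–Kutta method, with any coefficients and any stepsize. For quadratic $f$ the dynamics read $\dot\xi=A(\xi-\xi^\star)$, and the method becomes
$$\xi^{k+1}-\xi^\star=p(A)(\xi^k-\xi^\star),\qquad \deg p\le s,\quad p(0)=1.\tag{3}$$
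A periodic stepsize schedule is included by counting one period as one step. The *rate* of the algorithm is
$$\rho=\limsup_{k\to\infty}\big(\sup\|x^k-x^\star\|\big)^{1/k},$$
where the supremum is over quadratics in $\mathcal F_{\mu,M}$ and initial states with $\|\xi^0-\xi^\star\|\le1$. We measure the error in $x$, so internal oscillations that never reach the terminals are not counted.

### 2.3 Negative resistance and acceleration

**Theorem 2.1.** *Let $s\ge1$ be an integer, let $r\ge0$, and set*
$$\Lambda=\frac s\kappa\min\big\{\sqrt{s^2+rM},\ \sqrt\kappa\big\}.$$

1. *Every $s$-stage discretization of a stable explicit circuit with negative resistance at most $r$ satisfies $\log(1/\rho)\le400\,\Lambda$.*
2. *For every $E$, some such circuit and discretization satisfy $\log(1/\rho)\ge\Lambda/5$.*

Acceleration therefore requires either $s=\Omega(\sqrt\kappa)$ stages or negative resistance $r=\Omega(1/\mu)$. Either resource suffices, and combining them gains only a constant over the better of the two.

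We prove part 1 in §B of the appendix and part 2 in §3. For a passive circuit without inductors, the matrix $A$ in (3) is symmetric, and part 1 follows from Markov's inequality. Inductors make $A$ non-normal and move its eigenvalues into the complex plane, which is how momentum methods escape that inequality. The proof shows that (C2) and (C3) still force an eigenvalue very close to $0$. Stability then forces $p$ to be bounded on a much larger disc around $0$, so $p$ is close to $1$ at that eigenvalue.

**Proximal steps.** The following consequence is proved in §C.

**Corollary 2.2.** *Consider a passive circuit (2). Let $R=\|R_\infty\|$ and $\kappa_R=(\mu^{-1}+R)/(M^{-1}+R)$. If $\kappa_R\ge4$, then every $s$-stage discretization satisfies*
$$\log(1/\rho)\le\frac{400\,s\sqrt{s^2+1}}{\kappa_R}.$$

The number $\kappa_R$ is the condition number of the Moreau envelope ${}^R\!f$. Thus, for bounded $s$, a passive circuit gains at most a constant factor over the proximal point method with parameter $R$ and optimal relaxation.

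## 3 Circuits attaining the limit

We describe each circuit for one terminal. For general $E$, wire together the terminals of each net $N_i$ and attach one copy of the circuit, with all impedances divided by $|N_i|$. This gives the unconstrained dynamics for the restriction of $f$ to $\mathcal R(E^\intercal)$. It does not increase $r$, because $(\sum_{j\in N_i}y_j)^2/|N_i|\le\sum_{j\in N_i}y_j^2$.

Sections 3.1 and 3.2 together prove part 2 of Theorem 2.1.

### 3.1 Gradient flow

Suppose $rM\le s^2$. Take a unit capacitor, so that $\dot x=-\nabla f(x)$. Compose $s$ Euler steps with the classical Chebyshev stepsizes for $[\mu,M]$. Then
$$1/\rho=T_s\Big(\frac{\kappa+1}{\kappa-1}\Big)\ge\cosh\frac{2s}{\sqrt\kappa}.$$
Since $\log\cosh u\ge\frac25\min\{u^2,u\}$ for $u\ge0$, we get
$$\log(1/\rho)\ge\frac45\,\frac s\kappa\min\{s,\sqrt\kappa\}\ge\Lambda/5.$$

### 3.2 Nesterov acceleration

Suppose $rM>s^2$. Define $a\in(0,1)$ by $1/a=\min\{\sqrt{rM},\sqrt\kappa\}$. Take the Nesterov circuit with
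$$C=aM,\qquad R=\frac{(1-a)^2}{a^2M}\le r,\qquad L=\frac Ra.$$
By (1), a Hessian eigenvalue $\ell M$ with $\ell\in[1/\kappa,1]$ gives the characteristic polynomial
$$z^2+\big(a+(2-a)\ell\big)z+\ell.$$
Its coefficients are positive, so the circuit is stable.

Euler's method with stepsize $1$ has multipliers $w=1+z$, which solve
$$w^2-(2-a)(1-\ell)w+(1-a)(1-\ell)=0.$$
This is Nesterov's method with stepsize $1/M$ and momentum $1-a$. Nonreal roots satisfy
$$|w|\le\sqrt{1-a}\le1-\frac a2\le 1-\frac1{2a\kappa}.$$
Real roots $w$ are nonnegative, and the corresponding numbers $z$ are negative. Each $|z|$ is then at least the product of the two moduli divided by their sum, so
$$|z|\ge\frac{\ell}{a+(2-a)\ell}\ge\frac1{a\kappa+2}\ge\frac1{3a\kappa}.$$
Hence $s$ Euler steps give $\log(1/\rho)\ge s/(3a\kappa)\ge\Lambda/(3\sqrt2)\ge\Lambda/5$.

### 3.3 A passive circuit faster than gradient descent

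Inductors do buy a constant factor. To bound it, define the *terminal capacitance* $C_0=1/\|S\|^2$ of an explicit circuit. For a single capacitor, $C_0$ is its capacitance, and the error decays like $e^{-\mu t/C_0}$. Let
$$K=\int_0^1\frac{du}{\sqrt{(1-u^2)(1-u^2/\kappa^2)}},$$
which tends to $\pi/2$ as $\kappa\to\infty$.

**Theorem 3.1.** *Consider a passive explicit circuit. If $\|x(t)-x^\star\|=O(e^{-\gamma t})$ for every quadratic in $\mathcal F_{\mu,M}$ and every initial state, then $\gamma\le K\mu/C_0$. Every Euler discretization satisfies*
$$1-\rho\le\frac{4K}{\kappa-1}=\frac{2\pi+o(1)}{\kappa}.$$
*Conversely, Euler discretizations of passive circuits attain $1-\rho\ge(7/3-o(1))/\kappa$.*

The upper bounds are proved in §D. For the converse, scale $f$ so that $\mu=6/7$. In parallel with a unit capacitor, place the series connection of a capacitor $3/49$, a resistor $14/9$, and a parallel pair with $R=49/9$ and $L=196/27$. The total admittance is
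$$Y(z)=z+\frac{z(4z+3)}{7(4z^2+10z+7)}.$$
For a Hessian eigenvalue $\lambda=\mu+\ell$ with $\ell\ge0$, put $u=z+1$. The characteristic equation $Y(z)+\lambda=0$ becomes
$$4u^3+(2+4\ell)u^2+2\ell u+\ell=0.$$
For $\ell>0$ we have $(2+4\ell)\,2\ell>4\ell$. The Routh–Hurwitz criterion and continuity therefore give $\operatorname{Re}z\le-1=-\frac76\mu$ for all $\ell\ge0$.

The system matrix is $J-\lambda S^\intercal S$ with $\|S\|=1$. Its eigenvalues thus also satisfy $|\operatorname{Im}z|\le\|J\|$ and $\operatorname{Re}z\ge-M-\|J\|$. Take $h=c/M$ with fixed $c\in(0,2)$. For large $M$,
$$|1+hz|^2\le(1-h)^2+h^2\|J\|^2,$$
so $1-\rho\ge(7c/6-o(1))/\kappa$. Letting $c\uparrow2$ proves the claim.

## 4 Automatic discretization

The automatic discretization of [1] searches for a method that is *sufficiently dissipative*. This means that, for some $\eta>0$,
$$\mathcal E_{k+1}-\mathcal E_k+\eta\langle x^k-x^\star,y^k-y^\star\rangle\le0\tag{4}$$
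for every function in the class and every state $\xi^k$. The next theorem, proved in §E, shows that (4) removes the term $rM$ from Theorem 2.1.

**Theorem 4.1.** *Consider an explicit circuit with arbitrary negative resistors. Apply $s$-stage Runge–Kutta steps whose coefficients and stepsizes follow any prescribed schedule. If $\mathcal E_{k+1}\le\mathcal E_k$ for every $k$, every state, and every quadratic in $\mathcal F_{\mu,M}$, then*
$$\log(1/\rho)\le\frac{12s^2}{\kappa-1}.$$
*For $s\le\sqrt\kappa$, the gradient flow circuit has an $s$-stage discretization that satisfies (4) on $\mathcal F_{\mu,M}$ and has $\log(1/\rho)\ge s^2/(3\kappa)$.*

In particular, the two-stage search of [1], applied to any explicit circuit, returns an algorithm with $\rho\ge e^{-48/(\kappa-1)}$.

## 5 Conclusion

We determined, up to absolute constants, how fast a Runge–Kutta discretization of a stable circuit can converge. To obtain an accelerated gradient method with few stages, a designer must use negative resistance of order $1/\mu$ and must also give up monotonicity of the circuit energy.

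We have not found the sharp constants. For passive circuits with Euler's method, the best asymptotic gain over gradient descent lies between $7/6$ and $\pi$. Our bounds do not extend to multistep integrators, which can supply momentum by themselves [3].

## A Prior works

**Lower bounds on quadratics.** Without structural restrictions, the best factor per gradient for a linear time-invariant method is $(\sqrt\kappa-1)/(\sqrt\kappa+1)$. Proofs through gain margins appear in [4, 5], and continuous-time lower bounds appear in [6]. This classical limit corresponds to the term $\sqrt\kappa$ in Theorem 2.1. The term $\sqrt{s^2+rM}$ is, as far as we know, new.

**Limits of convergence certificates.** Lessard and Seiler [7] show that no finite-memory linear method has a better certified rate than gradient descent on sector-bounded gradients. The works [8, 9] optimize the local rate of two-step methods subject to the circle criterion. These are the closest predecessors of Theorem 4.1, which bounds the actual rate on quadratics for any memory and any number of stages. Theorem 2.1 imposes no certificate on the algorithm.

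**Non-acceleration of momentum methods.** The heavy-ball method does not accelerate on $\mathcal F_{\mu,M}$ [10], and its best factor there is $1-(8+o(1))/\kappa$ [11]. The work [12] determines how the point at which the gradient is queried affects acceleration. These obstructions come from nonquadratic objectives, whereas ours already occur on quadratics.

**Tools.** The two circuits in §3.1 and §3.2 come from [1], and the algorithms they produce are classical. Chebyshev Runge–Kutta methods were applied to optimization in [13]. The construction for Theorem 4.1 is the method of Taylor and Drori [14], restarted. Green functions are a standard tool for matrix iterations [16]. Subharmonicity of the spectral radius is due to Vesentini; see [15]. Boyd and Desoer [17] used subharmonic functions to derive limits on feedback systems.

## B Proof of Theorem 2.1

It remains to prove part 1. We use only (C1)–(C3), stability, and the objectives $f(x)=\frac\lambda2\|x\|^2$ with $\lambda\in[\mu,M]$. For these we take $\xi^\star=0$. The system matrix is
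$$A(\lambda)=J+\lambda BS,$$
which we define for all complex $\lambda$.

### B.1 Natural frequencies

The subspace $\bigcap_{k\ge0}\ker(SJ^k)$ is invariant under every $A(\lambda)$. Let $\operatorname{sp}(\lambda)$ be the spectrum of $A(\lambda)$ on the quotient by this subspace, and set
$$\Sigma=\bigcup_{\lambda\in[\mu,M]}\operatorname{sp}(\lambda).$$
The set $\Sigma$ is compact and symmetric under conjugation.

An eigenvector in the quotient is not annihilated by $S$. Otherwise it would be an eigenvector of $J$, and every $SJ^k$ would annihilate it. So each $z\in\Sigma$ is visible in $x$. Stability and (3) give
$$\operatorname{Re}z\le0\quad\text{and}\quad|p(z)|\le\rho\qquad\text{for all }z\in\Sigma.\tag{5}$$

By (C1), $0\in\operatorname{sp}(0)$. By (C3) with $y=0$, the matrix $J$ has no eigenvalue with positive real part. The identity $\det(zI-A(\lambda))=\det(zI-J)\det(I+\lambda Z(z))$ also holds on the quotient. Hence, for $\operatorname{Re}z>0$,
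$$z\in\operatorname{sp}(\lambda)\iff\det(I+\lambda Z(z))=0.\tag{6}$$

### B.2 Potential theory

We use the following standard facts [15]. Let $X\subset\mathbf C$ be compact, and suppose no component of $X$ is a single point. Then $X$ carries a unique equilibrium probability measure $\nu_X$, and its Green function
$$G_X(z)=\int\log|z-w|\,d\nu_X(w)-\log\operatorname{cap}X$$
is continuous, subharmonic, and zero on $X$. If $U$ is subharmonic on $\mathbf C$, with $U\le0$ on $X$ and $U(z)\le\log|z|+O(1)$ at infinity, then $U\le G_X$. In particular, $|p(z)|\le e^{sG_X(z)}\max_X|p|$.

Write $g=G_{[\mu,M]}$. For $t\ge0$,
$$g(-t)=2\operatorname{arsinh}\sqrt{\frac{t+\mu}{M-\mu}}\le2\sqrt{\frac{t+\mu}{M-\mu}}.\tag{7}$$

**Lemma B.1.** *Let $\Omega\subset\mathbf C$ be open. Let $\varphi$ be continuous and subharmonic on an open set containing $\operatorname{sp}(\lambda)$ for all $\lambda\in\Omega$. Then $\lambda\mapsto\max_{z\in\operatorname{sp}(\lambda)}\varphi(z)$ is continuous and subharmonic on $\Omega$.*

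*Proof.* Eigenvalues depend continuously on $\lambda$, which gives continuity. Outside a finite set they are locally holomorphic, so the function is locally a finite maximum of subharmonic functions. Finite sets are removable for continuous subharmonic functions. ∎

**Lemma B.2.** *Let $U$ be subharmonic near the disc $\mathbb D=\{|\lambda-\mu|\le3\mu\}$. If $U\le m_1$ on $[\mu,4\mu]$ and $U\le m_2$ on $\mathbb D$, then $U(0)\le\frac13m_1+\frac23m_2$.*

*Proof.* The map $\lambda\mapsto\sqrt{(\mu-\lambda)/(3\mu)}$ sends the disc, slit along $[\mu,4\mu]$, to the right half of the unit disc. It sends $0$ to $1/\sqrt3$. The harmonic measure of the semicircle at that point is $\frac4\pi\arctan\frac1{\sqrt3}=\frac23$. Apply the two-constants theorem. ∎

### B.3 A disc on which $p$ is bounded

**Lemma B.3.** *If $b\ge0$, $t\ge0$, and $b\in\operatorname{sp}(-t)$, then $|p(z)|\le\rho\,e^{s\,g(-t)}$ for all $|z|\le b$.*

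*Proof.* Let $X=\Sigma+[-\epsilon,0]$ with $\epsilon>0$. No component of $X$ is a point. By (5), $X$ lies in the closed left half-plane.

By Lemma B.1, the function $U(\lambda)=\max_{z\in\operatorname{sp}(\lambda)}G_X(z)$ is subharmonic. It vanishes on $[\mu,M]$. It is at most $\log|\lambda|+O(1)$ at infinity, because $\|A(\lambda)\|=O(|\lambda|)$. Hence $U\le g$, and so $G_X(b)\le g(-t)$.

For $\operatorname{Re}w\le0$ and $|z|\le b$,
$$|z-w||z-\bar w|=\big|z^2-2z\operatorname{Re}w+|w|^2\big|\le b^2-2b\operatorname{Re}w+|w|^2=|b-w|^2.$$
By uniqueness, $\nu_X$ is symmetric under conjugation. Taking logarithms and integrating therefore gives $G_X(z)\le G_X(b)$. Thus $|p(z)|\le e^{s\,g(-t)}\max_X|p|$. Let $\epsilon\downarrow0$ and use (5). ∎

### B.4 A slow natural frequency

**Lemma B.4.** *Suppose $t\ge200\mu$ and $rt\le1$. Then there are $b>0$ and $z_0\in\Sigma$ such that $b\in\operatorname{sp}(-t)$ and $|z_0|\le50\,b\mu/t$.*

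*Proof.* *(i) The matrix $Z+rI$ is positive real.* Let $\operatorname{Re}z>0$, $u\in\mathbf C^m$, and $\xi=(zI-J)^{-1}Bu$. Apply (C3) to the real and imaginary parts of $(\xi,u)$ and add. This gives
$$\operatorname{Re}\,u^*(Z(z)+rI)u\ge(\operatorname{Re}z)\|\xi\|^2\ge0.\tag{8}$$

*(ii) Choice of $b$.* In (C3), replace $\xi$ by $\xi+cv$ with $c\in\mathbf R$. Since $Jv=0$, both sides are affine in $c$, so their slopes agree:
$$\langle v,J\xi+By\rangle=-\langle Sv,y\rangle\qquad\text{for all }\xi,y.$$
Take $u=Sv$ and real $z>0$ in (i). Then $J\xi+Bu=z\xi$, so $z\langle v,\xi\rangle=-\|u\|^2$. By (8) and Cauchy–Schwarz,
$$u^\intercal(Z(z)+rI)u\ge\frac{\|u\|^4}{z\|v\|^2}.$$

By (C2), $Z(z)$ is real symmetric for $z>0$. Its largest eigenvalue is continuous in $z$, tends to $\infty$ as $z\downarrow0$, and tends to $0$ as $z\to\infty$. Choose $b>0$ at which it equals $1/t$. By (6), $b\in\operatorname{sp}(-t)$.

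*(iii) A region free of eigenvalues.* Let $\lambda\in\mathbb D$, so that $|\lambda|\le4\mu$. Suppose $z\in\operatorname{sp}(\lambda)$ has $\operatorname{Re}z>0$. By (6), $\lambda\ne0$ and some unit vector $u$ satisfies $Z(z)u=-u/\lambda$.

Define $q(\cdot)=u^*(Z(\cdot)+rI)u$. By (8), $q$ has nonnegative real part on the right half-plane. The value $q(b)$ is real and lies in $[0,2/t]$. The Schwarz lemma gives
$$|q(z)|\le q(b)\,\frac{|z+b|+|z-b|}{|z+b|-|z-b|}\le\frac2t\cdot\frac{|z|^2+b^2}{b\operatorname{Re}z}.$$
On the other hand, since $r\le1/t\le1/(200\mu)$,
$$|q(z)|=\Big|r-\frac1\lambda\Big|\ge\frac1{4\mu}-\frac1{200\mu}\ge\frac{0.24}{\mu}.$$
Put $T=0.06\,t/\mu\ge12$. The two bounds give
$$|z|^2-2Tb\operatorname{Re}z+b^2\ge0,$$
and this inequality also holds when $\operatorname{Re}z\le0$. Equivalently, $|z-Tb|\ge Tb-d$, where
$$d=\frac{b}{T+\sqrt{T^2-1}}\le8.4\,\frac{b\mu}t.$$
Since $4d\le Tb$, the triangle inequality yields
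$$|z-4d|\ge3d\qquad\text{for all }\lambda\in\mathbb D\text{ and }z\in\operatorname{sp}(\lambda).\tag{9}$$

*(iv) Conclusion.* Let $\delta=\min_{z\in\Sigma}|z|$, and define
$$U(\lambda)=\max_{z\in\operatorname{sp}(\lambda)}\log\frac1{|z-4d|}.$$
By (9) and Lemma B.1, $U$ is subharmonic near $\mathbb D$, and $U\le-\log(3d)$ on $\mathbb D$. By (5), $U\le-\frac12\log(16d^2+\delta^2)$ on $[\mu,4\mu]$. Since $0\in\operatorname{sp}(0)$, we have $U(0)\ge-\log(4d)$. Lemma B.2 now gives
$$(16d^2+\delta^2)(3d)^4\le(4d)^6.$$
Therefore $\delta\le5.9\,d\le50\,b\mu/t$. ∎

### B.5 Completing the proof

Let $\varepsilon=\log(1/\rho)$, and assume $\varepsilon>0$, since otherwise there is nothing to prove. Lemma B.3 with $b=t=0$, together with $p(0)=1$ and (7), gives
$$\varepsilon\le s\,g(0)\le\frac{2s}{\sqrt{\kappa-1}}\le\frac{3s}{\sqrt\kappa}.\tag{10}$$

It remains to show $\varepsilon\le400\,s\sigma/\kappa$, where $\sigma=\sqrt{s^2+rM}$. Set $t=M/\sigma^2$, so that $t\le M$ and $rt\le1$. If $t<200\mu$, then $\sqrt\kappa<15\sigma$, and (10) suffices.

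Suppose $t\ge200\mu$, and take $b$ and $z_0$ from Lemma B.4. Then
$$|z_0|/b\le\tau:=50\sigma^2/\kappa\le1/4.$$
By (7), $s\,g(-t)\le\theta:=2.02\,s/\sigma$. By Lemma B.3, the polynomial $\phi=p/(\rho e^\theta)$ is bounded by $1$ on $|z|\le b$. It satisfies $|\phi(z_0)|\le e^{-\theta}<1$ and $\phi(0)=e^{\varepsilon-\theta}$. The maximum principle gives $\varepsilon<\theta$, and the Schwarz–Pick lemma gives
$$\operatorname{artanh}e^{\varepsilon-\theta}-\operatorname{artanh}e^{-\theta}\le\operatorname{artanh}\tau.$$

The derivative of $u\mapsto\operatorname{artanh}e^{-u}$ is $-1/(2\sinh u)$, so the left side is at least $\varepsilon/(2\sinh\theta)$. By convexity, $\sinh\theta\le3.71\,s/\sigma$ and $2\operatorname{artanh}\tau\le2.05\,\tau$. Hence
$$\varepsilon\le3.71\cdot2.05\cdot50\,\frac{s\sigma}\kappa<400\,\frac{s\sigma}\kappa.\qquad∎$$

## C Proof of Corollary 2.2

By (C2) and (C3), $R_\infty$ is symmetric positive semidefinite. Put $W=(\mu^{-1}I+R_\infty)^{-1}$. For $\lambda\in[1,\kappa_R]$, define $H_\lambda$ by
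$$H_\lambda^{-1}=(\lambda W)^{-1}-R_\infty.$$
On an eigenspace of $R_\infty$ with eigenvalue $c\in[0,R]$, the right side equals $(\mu^{-1}+c)/\lambda-c$. This number lies in $[M^{-1},\mu^{-1}]$, because $(\mu^{-1}+c)/(M^{-1}+c)\ge\kappa_R$. So $f(x)=\frac12x^\intercal H_\lambda x$ belongs to $\mathcal F_{\mu,M}$.

For this $f$, equation (2) gives $y=\lambda WS\xi$. The system matrix is thus $J+\lambda\hat B\hat S$, where $\hat B=BW^{1/2}$ and $\hat S=W^{1/2}S$.

The explicit system $(J,\hat B,\hat S)$ satisfies (C1) and (C2). It satisfies (C3) with
$$\hat r=\|W^{1/2}R_\infty W^{1/2}\|=\frac R{\mu^{-1}+R}\le\frac1{\kappa_R},$$
so it is stable for $\lambda\in[1,\kappa_R]$. Moreover, $x=\lambda H_\lambda^{-1}W^{1/2}\hat S\xi$ is an invertible linear function of $\hat S\xi$, so (5) holds for this system with the same $\rho$. The proof in §B, with $(\mu,M,r)$ replaced by $(1,\kappa_R,\hat r)$, gives the claim. ∎

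## D Proof of the upper bounds in Theorem 3.1

With $r=0$, condition (C3) is affine in $y$ and forces $B=-S^\intercal$. Thus $A(\lambda)=J-\lambda S^\intercal S$. By Lemma B.1, the function $\alpha(\lambda)=\max_{z\in\operatorname{sp}(\lambda)}\operatorname{Re}z$ is subharmonic. Since $J+J^\intercal\preceq0$,
$$\alpha(\lambda)\le\max\{0,-\operatorname{Re}\lambda\}/C_0,\qquad\alpha(0)=0.$$
Put $\gamma_0=-\max_{[\mu,M]}\alpha\ge0$. Every point of $\Sigma$ is visible in $x$, so $\gamma\le\gamma_0$.

The Schwarz–Christoffel map of a quadrant onto a rectangle shows that the harmonic measure of the slit $[\mu,M]$ in the right half-plane is
$$\omega(\lambda)=\frac1K\operatorname{Re}\int_0^{\lambda/\mu}\frac{du}{\sqrt{(1-u^2)(1-u^2/\kappa^2)}}.$$
Near $0$ it equals $\operatorname{Re}\lambda/(K\mu)+O(|\lambda|^3)$. The two-constants theorem gives $\alpha\le-\gamma_0\omega$ on the right half-plane. The sub-mean inequality on the circle $|\lambda|=\epsilon$ now yields
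$$0=\alpha(0)\le\frac\epsilon\pi\Big(\frac1{C_0}-\frac{\gamma_0}{K\mu}\Big)+O(\epsilon^3).$$
Letting $\epsilon\downarrow0$ proves $\gamma_0\le K\mu/C_0$.

Next consider Euler's method with stepsize $h>0$, and assume $\rho<1$. By (10), $\rho>0$. By (5), $|1+hz|\le\rho$ on $\Sigma$, so $1-\rho\le h\gamma_0$.

The function $\max_{z\in\operatorname{sp}(\lambda)}\log^+(|1+hz|/\rho)$ is subharmonic, vanishes on $[\mu,M]$, and is at most $\log|\lambda|+O(1)$ at infinity. It is therefore at most $g(\lambda)$. As $\lambda\to\infty$, the largest modulus in $\operatorname{sp}(\lambda)$ is $(1+o(1))|\lambda|/C_0$, while $g(\lambda)=\log(4|\lambda|/(M-\mu))+o(1)$. Hence $h/C_0\le4\rho/(M-\mu)$, and
$$1-\rho\le\frac{hK\mu}{C_0}\le\frac{4K}{\kappa-1}.\qquad∎$$

## E Proof of Theorem 4.1

*(i) The bound.* For $f(x)=\frac\lambda2\|x\|^2$, step $k$ multiplies the state by $\Phi_k(\lambda)=p_k(A(\lambda))$. This is a real matrix polynomial in $\lambda$ of degree at most $s$. It satisfies $\Phi_k(0)v=v$, and $\|\Phi_k(\lambda)\|\le1$ on $[\mu,M]$.

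V. Markov's inequality states that a real polynomial $q$ of degree at most $s$, with $|q|\le1$ on $[-1,1]$, satisfies $|q^{(j)}(\pm1)|\le T_s^{(j)}(1)$ for all $j$. Apply it to $\langle u,\Phi_k(\cdot)u'\rangle$ for real unit vectors $u,u'$, and sum the Taylor series at $\mu$. For $\lambda\in\mathbb D$ this gives
$$\|\Phi_k(\lambda)\|\le T_s\Big(1+\frac6{\kappa-1}\Big)\le\exp\frac{6s^2}{\kappa-1}.$$
The last step uses $T_s(1+c)\le e^{s^2c}$ for $c\ge0$, which follows from $1+u^2/2\le\cosh u\le e^{u^2/2}$.

Define
$$P_k(\lambda)=(Sv)^\intercal S\,\Phi_{k-1}(\lambda)\cdots\Phi_0(\lambda)\,v.$$
Then $P_k(0)=\|Sv\|^2>0$, and $\limsup_k\max_{[\mu,M]}|P_k|^{1/k}\le\rho$. Apply Lemma B.2 to $\frac1k\log|P_k|$ and let $k\to\infty$. We obtain
$$0\le\frac13\log\rho+\frac23\cdot\frac{6s^2}{\kappa-1},$$
which is the stated bound.

*(ii) The construction.* The Information-Theoretic Exact Method [14, Algorithm 1 and Theorem 3] uses $s$ gradient evaluations to map $x$ to a point $x^+$ with
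$$\|x^+-x^\star\|^2\le\frac{\|x-x^\star\|^2}{1+A_s/\kappa}\qquad\text{for every }f\in\mathcal F_{\mu,M}.$$
Its parameters satisfy $A_0=0$ and $A_{j+1}\ge(1+\sqrt{A_j})^2$, so $A_s\ge s^2$. Each query point, and the output, equals $x$ minus a fixed nonnegative combination of the earlier gradients. The map $x\mapsto x^+$ is therefore one step of an explicit $s$-stage Runge–Kutta method for gradient flow.

Apply it to the restriction of $f$ to $\mathcal R(E^\intercal)$, using the circuit of §3.1, whose energy is $\frac12\|x-x^\star\|^2$. Since $\langle x-x^\star,y-y^\star\rangle\le M\|x-x^\star\|^2$, condition (4) holds with $\eta=s^2/(2M(\kappa+s^2))$. For $s^2\le\kappa$,
$$\log(1/\rho)\ge\frac12\log\Big(1+\frac{s^2}\kappa\Big)\ge\frac{s^2}{3\kappa}.\qquad∎$$
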